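\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\def\bproof{\noindent {\em Proof.} \hspace{1mm}}
\def\eproof{\hfill \ensuremath{\Box}\medskip}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1.}}

\begin{document}

\title{Minimal time control of fed-batch processes\\
with arbitrarily many competing Monod species}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimal time feeding of a fed-batch reactor in which any number of species compete for one substrate. The kinetics are of Monod type, possibly with an inhibition factor common to all species, and the maximal flow rate exceeds an explicit bound. Suppose that the tank starts with treated water and that the target concentration is not inhibitory. We prove that every optimal control uses a single substrate set-point if the trade-off between affinity and maximal growth rate is concave. At sufficiently high load, the same holds for a strict trade-off of any shape. Without any trade-off assumption, two set-points are optimal up to a relative error $O(N^{-1/3})$ at high load $N$, uniformly in the number of species. In both high load results, the kinetic parameters and the growth factor of the biomass stay in fixed ranges, and the initial and target concentrations stay bounded. An example with three species shows that two set-points cannot be reduced to one.
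\end{abstract}

\section{Introduction}

A fed-batch reactor used for wastewater treatment has to be filled, and its content brought below a given pollutant concentration, as quickly as possible. For one species whose growth function has one maximum, the best policy holds the substrate at that maximum until the tank is full \cite{Moreno}. Rapaport and Dochain \cite{RD} considered one biomass that carries $n$ parallel reactions. Its growth function is a sum of elementary kinetics and may have several maxima, each of which gives a singular arc. They asked whether it can be optimal to leave one singular arc for another.

We address this question when the $n$ reactions are carried by $n$ different species, as in a sludge. The feeding then changes the composition of the biomass, and it may pay to slow growth down in order to select species that will remove the last traces of substrate. The problem has dimension $n+1$, so that planar arguments are not available. The role of the growth function is played by a combination of the $n$ kinetics whose coefficients are adjoint variables. These have either sign, and the combination can have several maxima even when all the kinetics are increasing. Global optimality of a singular strategy is known, under conditions, for two species \cite{GRR}. To our knowledge no such result was available for three or more.

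We show that the number of useful set-points does not grow with $n$, in the following sense. We work with Monod kinetics, allow a common inhibition factor, and assume a large enough pump.
\begin{itemize}
\item[-] Let the tank start with treated water and let the target concentration be non-inhibitory. One set-point is exactly optimal if the species obey a concave trade-off, or if they obey any strict trade-off and the load is high (Theorem 1).
\item[-] For an arbitrary community, two set-points are asymptotically optimal at high load, with an error bound independent of $n$ (Theorem 2).
\item[-] For some communities of three species, every single set-point loses at least five percent, at arbitrarily high load (Theorem 3).
\end{itemize}
High load means a large amount of substrate, with the other data confined to the ranges given in the theorems.

Section \ref{section-model} gives the model and recalls what is known. Section \ref{section-extremals} studies the extremals of a relaxed problem and proves Theorem 1. Section \ref{section-approximation} approximates the problem by a static one and proves Theorem 2. Section \ref{section-examples} contains two examples, the second of which is Theorem 3, and Section \ref{section-conclusion} concludes.

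\section{The model}
\label{section-model}

We consider $n$ species that grow on a substrate $S$ in a perfectly mixed tank of volume $V$. Each species has its own constant yield, and $X_i$ denotes its concentration divided by this yield. The dynamics are
\begin{equation}\label{dyn}
\dot S=-\sum_{i=1}^n\mu_i(S)X_i+\frac QV(S_{in}-S),\qquad
\dot X_i=\mu_i(S)X_i-\frac QVX_i,\qquad \dot V=Q,
\end{equation}
with $0\le S_0<S_{in}$, $0<V_0<V_{max}$ and $X_i(0)>0$. Controls are measurable functions with values in $[0,Q_{max}]$ that keep $V\le V_{max}$. Given $S_{ref}\in(0,S_{in})$, we denote by $T^\star$ the minimal time to reach
\[
{\cal T}=\{S\le S_{ref},\ V=V_{max}\}.
\]
We write $\mu=(\mu_1,\dots,\mu_n)$ and $|X|=\sum_iX_i$. Inequalities between vectors are componentwise.

\stat{Assumption 1} There are positive numbers $m_i$, $K_i$, and $L\in(0,+\infty]$, such that
\[
\mu_i(S)=\frac{m_iS}{K_i+S}\,I(S),\qquad I(S)=\frac1{1+S/L}.
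\]

For $L=+\infty$ these are Monod functions. For finite $L$ they are Haldane functions, with maxima at $\sqrt{K_iL}$. The number $a_i=m_i/K_i=\mu_i'(0)$ is the {\em affinity} of species $i$.

\stat{Assumption 2}
\[
Q_{max}>\bar Q:=V_{max}\,\max_im_i\,\max\left\{1,\frac{|X(0)|}{S_{in}-S_0}\right\}.
\]

This is the counterpart of the controllability assumption of \cite{RD}. We shall use the variables
\[
x_i=\frac{VX_i}{V_{max}},\qquad Z=S_{in}-\frac V{V_{max}}(S_{in}-S),
\]
and put $x^0=x(0)$. The quantity $Z$ is the concentration that one would obtain by filling the tank at once. From (\ref{dyn}),
\[
\dot x_i=\mu_i(S)x_i,\qquad \dot Z=-\mu(S)\cdot x .
\]
Hence $N=Z+|x|$ is constant. We call it the {\em load}, and write $Z(x)=N-|x|$. One always has $S\le Z$, with equality exactly when the tank is full. The pair $(S,x)$ stays in the compact set
\[
{\cal D}=\{(S,x)\mid x\ge x^0,\ 0\le S\le Z(x)\}.
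\]
Moreover $\dot S\le F(S,x)$, with equality exactly when $Q=Q_{max}$, where
\[
F(S,x)=\frac{S_{in}-S}{S_{in}-Z(x)}\left(\frac{Q_{max}}{V_{max}}(S_{in}-S)-\mu(S)\cdot x\right).
\]
As $|x|$ increases, the ratio $|x|/(S_{in}-Z(x))$ moves monotonically from $|X(0)|/(S_{in}-S_0)$ towards $1$. Therefore $V_{max}\,\mu(S)\cdot x\le\bar Q(S_{in}-S)$ on ${\cal D}$, and
\begin{equation}\label{Fpos}
F(S,x)\ge\frac{Q_{max}-\bar Q}{V_{max}}(S_{in}-S)>0 .
\end{equation}
Being a product of two positive non-increasing factors, $F$ is non-increasing in each $x_i$ on ${\cal D}$. It also follows that, for every {\em set-point} $\bar S\in(0,S_{in})$, the feedback
\[
Q_{\bar S}=\left|\begin{array}{ll}
Q_{max}&\mbox{if }S<\bar S\mbox{ and }V<V_{max},\\[1mm]
V\,\mu(\bar S)\cdot X/(S_{in}-\bar S)&\mbox{if }S=\bar S\mbox{ and }V<V_{max},\\[1mm]
0&\mbox{otherwise}
\end{array}\right.
\]
is admissible. We denote by $T(\bar S)$ the time at which it reaches the target. When $\bar S$ is too large to be attained, it fills the tank at the maximal rate and waits.

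The closest earlier results are the following.
\begin{enumerate}
\item For one species with a monotonic or unimodal growth function, a feedback $Q_{\bar S}$ is optimal \cite{Moreno}. For two maxima, the same was conjectured in \cite{RD}, and the problem with impulses was studied in \cite{BGM}.
\item For two species with increasing growth functions, and with impulses, \cite{GRR} gives conditions for the optimality of immediate filling or of a singular arc strategy. It also shows that immediate filling need not be optimal.
\item For $n$ species, singular arcs keep $S$ constant, and there are conditions under which immediate filling is optimal \cite{Tools,RRGR}.
\end{enumerate}
Set-point controls have also been used to reach a selection target in a trait-structured chemostat \cite{ABC}.

We end this section with some notation. Measures are finite and non-negative, and $|\nu|$ is the mass of $\nu$. The {\em occupation measure} of a trajectory on $[0,t]$ assigns to each set of concentrations the time that $S$ spends in it. If $\nu$ is this measure, then $t=|\nu|$ and $x(t)=x[\nu]$, where
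\[
x_i[\nu]=x_i^0\exp\int\mu_i\,d\nu .
\]
We put $Z[\nu]=Z(x[\nu])$. With $C_0=\max_{i,j}(m_i/m_j)\,\max_{i,j}(K_i/K_j)$, one has $\mu_i\le C_0\mu_j$ for all $i,j$. The growth factor of $|x|$ lies between the smallest and the largest growth factors of the $x_i$, so that
\begin{equation}\label{comp}
\left(\frac{|x[\nu']|}{|x[\nu]|}\right)^{1/C_0}\le\frac{x_i[\nu']}{x_i[\nu]}\le\left(\frac{|x[\nu']|}{|x[\nu]|}\right)^{C_0}\qquad\mbox{when }\nu\le\nu' .
\end{equation}

\section{Study of the extremals}
\label{section-extremals}

We call $(i,j,k)$ an {\em ordered triple} when $K_i<K_j<K_k$.

\stat{Theorem 1} Let Assumptions 1 and 2 hold, and let $S_0\le S_{ref}\le\min_i\sqrt{K_iL}$. Suppose that one of the following conditions is fulfilled.
\begin{itemize}
\item[(a)] For every ordered triple there is $\alpha\in[0,1]$ such that
\[
a_j\ge\alpha a_i+(1-\alpha)a_k,\qquad m_j\ge\alpha m_i+(1-\alpha)m_k .
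\]
\item[(b)] For every ordered triple, $a_j>\min(a_i,a_k)$. Moreover $S_{ref}\le\kappa$ and $N\le\kappa|x^0|$ for some $\kappa$, and $N\ge N_0$, where $N_0$ depends only on $\kappa$ and on the growth functions.
\end{itemize}
Then an optimal control exists, and every optimal control is generated by a feedback $Q_{\bar S}$ with $\bar S\ge S_{ref}$. In particular $T^\star=\min_{\bar S}T(\bar S)$.

\medskip

We first solve a relaxed problem that keeps only the constraint $S\le Z$. We then take the bound on the flow rate into account.

For $c\in\mathbb R^n$ we define the effective growth function
\[
h_c(S)=\sum_ic_i\mu_i(S).
\]
We say that $c$ has a {\em gap} if $c_i>0$, $c_j<0$ and $c_k>0$ for some ordered triple. The first lemma uses Assumption 1 only. It is a form of the variation diminishing property of the Cauchy kernel \cite{Karlin}, and we prove it directly.

\stat{Lemma 1} If $c$ has no gap and $h_c\le1$ on $[0,s]$, then $h_c=1$ at no more than one point of $[0,s]$.

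\medskip
\bproof We may suppose that some $c_i$ is positive. Let $K_-$ and $K_+$ be the smallest and largest $K_i$ for which $c_i>0$. Then $c_i(K_i-K_-)(K_i-K_+)\le0$ for every $i$. For $S>0$, the function
\[
\psi(S)=(S+K_-)(S+K_+)\left(\sum_i\frac{c_im_i}{K_i+S}-\frac1S-\frac1L\right)
\]
has the sign of $h_c(S)-1$, and
\[
\frac12\psi''(S)=\sum_i\frac{c_im_i(K_i-K_-)(K_i-K_+)}{(K_i+S)^3}-\frac{K_-K_+}{S^3}-\frac1L<0 .
\]
So $\psi$ is positive between any two of its zeros. Since $h_c(0)=0$, the lemma follows. \eproof

In the rest of this section the hypotheses of Theorem 1 are in force. Put $\ell_i=\log x_i$. The {\em relaxed problem} consists in reaching $\{Z\le S_{ref}\}$ in minimal time with the dynamics
\begin{equation}\label{relaxed}
\dot\ell=\int_{[0,1]}\mu(uZ(x))\,\pi_t(du),
\end{equation}
where the control $\pi_t$ is a probability measure. Every trajectory of (\ref{dyn}) gives a trajectory of (\ref{relaxed}), with $\pi_t=\delta_{S/Z}$. We consider initial points $x\ge x^0$ with $Z(x)>S_{ref}$, and denote the minimal time by $W(x)$.

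The velocity sets are compact and convex, and the control $\delta_1$ reaches the target. So an optimal control exists by Filippov's Theorem. Let $T$ be the optimal time. By the Maximum Principle (see \cite{Vinter}), to every optimal control corresponds a nowhere vanishing adjoint vector $c(\cdot)$ such that
\begin{equation}\label{adjoint}
\dot c=\gamma\,x,\qquad\gamma(t)=\int u\,h_{c(t)}'(uZ(t))\,\pi_t(du),\qquad c(T)=\lambda x(T),\quad\lambda>0 .
\end{equation}
For almost every $t$, the measure $\pi_t$ is carried by the maximizers of $u\mapsto h_{c(t)}(uZ(t))$. The value of this maximum is the same for all $t$. It is positive at $t=T$, so we can normalize $c$ by
\begin{equation}\label{max}
\max_{0\le S\le Z(t)}h_{c(t)}(S)=1,\qquad t\in[0,T].
\end{equation}
The derivative $h'_{c(t)}$ vanishes at an interior maximizer. With $w(t)=\pi_t(\{1\})$, we thus have
\[
\gamma(t)=w(t)\,h'_{c(t)}(Z(t))\ge0\quad\mbox{a.e.}
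\]
This sign is what the relaxation gains. Integrating (\ref{adjoint}), we get
\begin{equation}\label{q}
q_i(t):=\frac{c_i(t)}{x_i(T)}=\lambda-\int_t^Te_i(\tau)\gamma(\tau)\,d\tau,\qquad e_i(t):=\frac{x_i(t)}{x_i(T)} .
\end{equation}

\stat{Lemma 2} For every $t\in[0,T]$, the vector $c(t)$ has no gap.

\medskip
\bproof {\em Case (a).} For fixed $S>0$,
\[
\mu_i(S)=I(S)\left(\frac1{a_iS}+\frac1{m_i}\right)^{-1}
\]
is a concave and increasing function of $(a_i,m_i)$. For an ordered triple, we therefore have $\mu_j\ge\alpha\mu_i+(1-\alpha)\mu_k$ at all concentrations. By (\ref{relaxed}),
\[
e_j\le e_i^\alpha e_k^{1-\alpha}\le\alpha e_i+(1-\alpha)e_k .
\]
As $\gamma\ge0$, (\ref{q}) gives $q_j\ge\alpha q_i+(1-\alpha)q_k$, which excludes a gap.

{\em Case (b).} Here $C$ denotes positive constants that depend only on $\kappa$ and on the growth functions, and $N$ is large. Put
\[
z=\frac{Z-S_{ref}}{N-S_{ref}}\le\frac ZN,
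\]
so that $|x(t)|=(1-z(t))|x(T)|$. The inequalities (\ref{comp}) also apply to relaxed trajectories. They give $(1-z)^{C_0}\le e_i\le(1-z)^{1/C_0}$, and hence $|e_i-e_j|\le Cz$.

Choose $\delta>0$ such that $\mu_j\ge(1+\delta)\mu_i$ on $[0,\delta]$ whenever $a_j>a_i$. For such a pair, at a time when $Z\le\delta$, one has $e_j\le e_i^{1+\delta}$ and so $e_i-e_j\ge z/C$. Consider the non-increasing functions
\[
D(t)=\int_t^T{\bf 1}_{\{Z\le\delta\}}\,z\gamma\,d\tau,\qquad R(t)=\int_t^T{\bf 1}_{\{Z>\delta\}}\,z\gamma\,d\tau .
\]
By (\ref{q}),
\begin{equation}\label{qdiff}
|q_i-q_j|\le C(D+R)\ \mbox{ for all }i,j,\qquad q_j-q_i\ge D/C-CR\ \mbox{ if }a_j>a_i .
\end{equation}

We now estimate $R$. At almost every time such that $Z>\delta$ and $\gamma>0$, one has $h_c(Z)=1$. Hence $\min_iq_i\le1/(\mu(Z)\cdot x(T))\le C/(NI(Z))$. Using (\ref{qdiff}) to bound the other $q_i$, we find
\begin{align*}
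h_c'(Z)&=I(Z)\sum_i\frac{c_im_iK_i}{(K_i+Z)^2}-\frac1{L+Z}\\
&\le\frac C{Z^2}-\frac1{L+Z}+\frac{CNI(Z)}{Z^2}(D+R)\ \le\ \frac{CI(Z)}{Z^2}\big(1+N(D+R)\big).
\end{align*}
The last step is immediate if $L=+\infty$. For finite $L$, it holds because $C/Z^2-1/(L+Z)$ is negative outside a bounded interval. On the other hand, since $|x|\ge N/\kappa$,
\[
-\dot Z\ge w\,\mu(Z)\cdot x\ge wNI(Z)/C .
\]
Together these bounds give $z\gamma\le CN^{-1}(N^{-1}+D+R)(-\dot Z/Z)$. We integrate over the times after $t$ at which $\delta<Z\le N$, and obtain
\begin{equation}\label{Rbound}
R(t)\le C\,\frac{\log N}N\left(\frac1N+D(t)+R(t)\right).
\end{equation}

Suppose that $c(t)$ has a gap $(i,j,k)$. One of the species $i,k$ has a smaller affinity than $j$, and its $q$ is larger than $q_j$. By (\ref{qdiff}), $D(t)\le CR(t)$. For large $N$, (\ref{Rbound}) then gives $D(t)+R(t)\le CN^{-2}\log N$. Since $q_j(t)<0$, all components of $q(t)$ are at most $CN^{-2}\log N$. Thus $h_{c(t)}\le CN^{-1}\log N<1$, which contradicts (\ref{max}). \eproof

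Let $\Theta(\ell)$ be the time needed to reach $Z=S_{ref}$ with a full tank, that is with $\dot\ell=\mu(Z)$. For $S_{ref}\le\bar S\le Z(x)$, let $t_1=t_1(x,\bar S)$ be the time needed to reach $Z=\bar S$ with $\dot\ell=\mu(\bar S)$. Then
\[
\Psi(x,\bar S)=t_1+\Theta(\ell+t_1\mu(\bar S))
\]
is the duration of the relaxed trajectory along which $S=\min(\bar S,Z)$. By the Implicit Function Theorem, $\Theta$, $t_1$ and $\Psi$ are smooth up to the boundary of their domains.

\stat{Proposition 1} One has
\[
W(x)=\min\{\Psi(x,\bar S)\mid S_{ref}\le\bar S\le Z(x)\}.
\]
For every minimizer $\bar S$, the vector $c=-\nabla_\ell\Psi(x,\bar S)$ satisfies $h_c(\bar S)=1$, and $h_c<1$ on $[0,Z(x)]\setminus\{\bar S\}$.

\medskip
\bproof Consider any optimal relaxed trajectory. By Lemmas 1 and 2, the maximum in (\ref{max}) is attained at a single point $S(t)>0$, which is therefore continuous in $t$. So $\dot\ell=\mu(S(t))$, and $Z$ is strictly decreasing.

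On a connected component of the relatively open set $\Omega=\{t\mid S(t)<Z(t)\}$, one has $\gamma=0$, and $c$ is constant. If $t<t'$ lie in this component, then $S(t')$ is also a maximizer at time $t$. Hence $S$ equals a constant $\bar S<Z$ on the component. At its left end point one still has $S=\bar S<Z$, because $Z$ decreases. So this end point belongs to $\Omega$, and must be $0$. Moreover $T\notin\Omega$, since $h_{c(T)}=\lambda\,\mu\cdot x(T)$ is increasing on $[0,S_{ref}]$. Consequently $\Omega=[0,t_1)$ for some $t_1\in[0,T]$, and $S=\min(\bar S,Z)$ with $\bar S=Z(t_1)$. This proves the formula for $W$.

Now let $\bar S$ be any minimizer. Its trajectory is optimal, and the above applies to it. On $[t_1,T]$, (\ref{adjoint}) is the adjoint of the linearization of $\dot\ell=\mu(Z)$, so $c\cdot\delta\ell$ is constant for every variation $\delta\ell$. The terminal condition $Z=S_{ref}$ gives $c(T)\cdot(\delta\ell(T)+\mu(S_{ref})\,\delta T)=0$, and $c(T)\cdot\mu(S_{ref})=1$. Hence $\nabla\Theta(\ell(t_1))=-c(t_1)=-c(0)$. Since $c(0)\cdot\mu(\bar S)=1$,
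\[
\nabla_\ell\Psi=\big(1-c(0)\cdot\mu(\bar S)\big)\nabla_\ell t_1-c(0)=-c(0).
\]
The last assertion is now (\ref{max}) at $t=0$, with the uniqueness of the maximizer. \eproof

We come back to the system (\ref{dyn}). Under $Q\equiv Q_{max}$, the concentration increases strictly from $S_0$ to some value $s_+$, at which the tank is full. For $s\in[S_0,s_+]$, let $\rho_s$ be the occupation measure of this trajectory until $S=s$:
\[
\rho_s(dr)={\bf 1}_{[S_0,s]}(r)\,\frac{dr}{F(r,x[\rho_r])} .
\]

\stat{Lemma 3} Let $\omega$ be the occupation measure on $[0,t]$ of a trajectory of (\ref{dyn}), and let $s$ be the maximum of $S$ on $[0,t]$. Then $s\le s_+$ and $\omega\ge\rho_s$. If $\omega-\rho_s$ is carried by $\{s\}$, then $Q=Q_{max}$ a.e.\ until $S$ reaches $s$, and $S=s$ from then until time $t$.

\medskip
\bproof Let $\tau(r)$ be the first time at which $S=r$, and let $\hat S$ be the running maximum of $S$, which is Lipschitz. At almost every time $t'$ at which $\hat S$ has a positive derivative, one has $S=\hat S$, $t'=\tau(\hat S(t'))$, and this derivative equals $\dot S\le F(S,x)$. By a change of variable, for every Borel function $f\ge0$ and $r\in[S_0,s]$,
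\begin{equation}\label{record}
\int_0^{\tau(r)}f(S(t'))\,dt'\ge\int_{S_0}^r\frac{f(\sigma)\,d\sigma}{F(\sigma,x(\tau(\sigma)))} .
\end{equation}
With $f=\mu_i$, this is an integral inequality for $\log x_i(\tau(r))$, which $\log x_i[\rho_r]$ satisfies with equality. Put
\[
d(r)=\max_i\big(\log x_i[\rho_r]-\log x_i(\tau(r))\big)^+,\qquad S_0\le r\le\min(s,s_+).
\]
The function $1/F$ is Lipschitz and non-decreasing in $x$ on ${\cal D}$, so $d(r)\le C\int_{S_0}^rd$ for some $C$. Gronwall's Lemma gives $x(\tau(r))\ge x[\rho_r]$.

If $S$ reaches $s_+$, then from that time on $S\le Z\le Z[\rho_{s_+}]=s_+$. Hence $s\le s_+$. Inequality (\ref{record}) and the monotonicity of $F$ now give $\omega\ge\rho_s$.

If $\omega-\rho_s$ is carried by $\{s\}$, then $\tau(s)\le\omega([0,s))=|\rho_s|$. So (\ref{record}) is an equality for $f=1$ and $r=s$, which forces $\dot S=F(S,x)$ a.e.\ on $[0,\tau(s)]$. No time below $s$ is left after $\tau(s)$. \eproof

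\noindent{\em Proof of Theorem 1.} If $s_+\le S_{ref}$, filling at the maximal rate is the only optimal control, and it is generated by $Q_{S_{ref}}$. Suppose then that $s_+>S_{ref}$. We minimize
\[
J(s,\nu,\bar S)=|\rho_s|+|\nu|+\Psi(x[\rho_s+\nu],\bar S)
\]
over the triples such that $S_{ref}\le\bar S\le s\le s_+$, $\nu$ is a measure on $[0,s]$, and $Z[\rho_s+\nu]\ge s$. For the weak topology on $\nu$, $J$ is continuous and has compact sublevel sets, so it has a minimizer. Adding mass at $\bar S$ to $\nu$ does not change $J$ as long as the constraint holds. Hence some minimizer satisfies
\begin{equation}\label{tight}
Z[\rho_s+\nu]=s .
\end{equation}
Note also that $J=T(s)$ whenever $\bar S=s$ and $\nu$ is carried by $\{s\}$.

{\em Step 1: for every minimizer that satisfies (\ref{tight}), $\bar S=s$ and $\nu$ is carried by $\{s\}$.} If $s=S_{ref}$, then $\bar S=s$ and $\Psi=0$. The $\mu_i$ are increasing on $[0,s]$. If $\nu$ were not carried by $\{s\}$, we would have $Z[\rho_s+|\nu|\delta_s]<s$, and so $J(s,0,s)=T(s)<J(s,\nu,s)$.

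If $s>S_{ref}$, then $\bar S$ minimizes $\Psi(x[\rho_s+\nu],\cdot)$ on $[S_{ref},s]$. Let $c$ be given by Proposition 1. Replacing $\nu$ by $(1-\eta)\nu$, with small $\eta\ge0$, respects the constraints. The derivative of $J$ at $\eta=0$ is $-\int(1-h_c)\,d\nu$. It cannot be negative, so $\nu$ is carried by $\{\bar S\}$. If $\bar S<s$, decreasing $s$ then also respects the constraints, while
\[
\frac{\partial J}{\partial s}=\frac{1-h_c(s)}{F(s,x[\rho_s])}>0 .
\]
This contradicts minimality, and proves the claim. In particular $\min J$ is the time of some feedback $Q_s$.

{\em Step 2: comparison with an arbitrary trajectory.} Let a trajectory reach ${\cal T}$ at time $T$, and let $s$ be the maximum of $S$ along it.

Suppose first that $s>S_{ref}$. Since $Z(T)=S(T)<s\le Z(\tau(s))$, there is $t_2\in[\tau(s),T]$ with $Z(t_2)=s$. By Lemma 3, the occupation measure on $[0,t_2]$ is $\rho_s+\nu$ for a measure $\nu$ on $[0,s]$. By Proposition 1, for some $\bar S\in[S_{ref},s]$,
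\[
T\ge t_2+W(x(t_2))=J(s,\nu,\bar S)\ge\min J .
\]
If $T=\min J$, then $\nu$ is carried by $\{s\}$ by Step 1. By Lemma 3, the trajectory is that of $Q_s$ until $t_2$. At that time $S=Z$, so the tank is full, and $Q=0$ afterwards.

Suppose next that $s\le S_{ref}$. Since $T(S_{ref})\ge\min J$, only the case $T\le T(S_{ref})$ has to be examined. Write the occupation measure on $[0,T]$ as $\rho_s+\nu$. That of the feedback $Q_{S_{ref}}$ on $[0,T]$ is $\rho_s+\nu'$, where $\nu'$ is carried by $[s,S_{ref}]$ and $|\nu'|=|\nu|$. As the $\mu_i$ are increasing on $[0,S_{ref}]$,
\[
S_{ref}\le Z[\rho_s+\nu']\le Z[\rho_s+\nu]=S(T)\le s\le S_{ref} .
\]
Equality holds throughout. So $s=S_{ref}$ and $\nu$ is carried by $\{s\}$. By Lemma 3, the trajectory is that of $Q_{S_{ref}}$.

Thus $T^\star=\min J$, and this time is attained by feedbacks $Q_s$ only. \eproof

\section{An approximation procedure}
\label{section-approximation}

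We now drop all trade-off assumptions. A {\em strategy with two set-points} applies a feedback $Q_{S_1}$ up to some time, and then a feedback $Q_{S_2}$ with $S_2\ge S_1$.

\stat{Theorem 2} For every $\kappa\ge2$ there is a constant $C$, depending only on $\kappa$, with the following property. Let Assumption 1 hold, with any $n$, let $Q_{max}\ge2\bar Q$, and suppose that
\[
m_i,K_i\in[1/\kappa,\kappa],\qquad L\ge1/\kappa,\qquad S_0,S_{ref}\le\kappa,\qquad2\le N/|x^0|\le\kappa,\qquad N\ge C .
\]
Then some strategy with two set-points reaches the target in a time at most $(1+CN^{-1/3})\,T^\star$.

\medskip

There is no lower bound on $S_{ref}$ or on the initial proportions of the species. The statement therefore covers the cases in which the final removal of the substrate takes most of the time, and those in which a rare species has to be selected.

At low concentrations and with a full tank, $S$ decays at the exponential rate $A=\sum_ia_ix_i$. This leads to the static cost
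\[
E(\nu)=|\nu|+\frac\Lambda{A[\nu]},\qquad A[\nu]=\sum_ia_ix_i[\nu],
\]
where $\Lambda\ge0$. Carath\'eodory's Theorem would give minimizers with a number of atoms of the order of $n$. The next proposition, which uses Assumption 1 only, gives two.

\stat{Proposition 2} Let $s>0$ and $b>|x^0|$. The cost $E$ has a minimum among the measures $\nu$ on $[0,s]$ such that $|x[\nu]|=b$. Every minimizer is carried by at most two points.

\medskip
\bproof Existence follows from weak compactness. Let $\nu$ be a minimizer, $x=x[\nu]$ and $\beta=\Lambda/A[\nu]^2$. The derivative of the Lagrangian $E+\lambda|x[\cdot]|$ in a direction $\omega$ is $\int(1-h_c)\,d\omega$, where
\[
c_i=(\beta a_i-\lambda)x_i .
\]
Since $\int\mu\cdot x\,d\nu>0$, we can choose $\lambda$ so that this derivative vanishes for $\omega=\nu$. For the same reason, after adding a small mass at any $r\in[0,s]$, the constraint can be restored by rescaling $\nu$. Minimality then gives $h_c\le1$ on $[0,s]$, and hence $h_c=1$ on the support of $\nu$. As $h_c$ is rational and $h_c(0)=0$, this support is a finite subset of $(0,s]$.

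Suppose that it contains three distinct points $S_1,S_2,S_3$. By Lemma 1, $c$ has a gap. In particular it has components of both signs, so that $\beta>0$ and $\lambda>0$. Choose $\theta\in\mathbb R^3\setminus\{0\}$ such that the numbers
\[
d_i=m_i\sum_{l=1}^3\frac{\theta_l}{K_i+S_l}
\]
satisfy $\sum_ix_id_i=\sum_ia_ix_id_i=0$. Varying the mass at each $S_l$ at the rate $\theta_l/(S_lI(S_l))$ makes $\log x_i$ vary at the rate $d_i$. This direction is tangent to the constraint, and leaves $A$ unchanged to first order. The second derivative of the Lagrangian along it is $-\sum_ic_id_i^2$. The three masses are positive and the constraint is regular, so the second order necessary condition gives
\begin{equation}\label{second}
0\ge\sum_ic_id_i^2=\sum_i\frac{c_i^2d_i^2}{\beta a_ix_i}+\frac\lambda\beta\sum_i\frac{c_id_i^2}{a_i} .
\end{equation}

We claim that the last sum is non-negative. Consider
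\[
f(S)=\sum_i\frac{c_im_iS}{K_i+S}=(1+S/L)\,h_c(S)
\]
and its divided differences, which are derivatives when $l=p$:
\[
f[S_l,S_p]=\sum_i\frac{c_im_iK_i}{(K_i+S_l)(K_i+S_p)} .
\]
They form the L\"owner matrix of $f$ \cite{Loewner}. One has $f(S)\le1+S/L$ on $[0,s]$, with equality at each $S_l$. Hence $f[S_l,S_p]=1/L$ for $l\ne p$, and $f'(S_l)\ge1/L$. Therefore
\[
\sum_i\frac{c_id_i^2}{a_i}=\sum_{l,p}\theta_l\theta_p\,f[S_l,S_p]\ge\frac1L\Big(\sum_l\theta_l\Big)^2\ge0 .
\]

It now follows from (\ref{second}) that $c_id_i=0$ for every $i$. The rational function $K\mapsto\sum_l\theta_l/(K+S_l)$ has at most two zeros. So the species with $c_i\ne0$ have at most two distinct values of $K_i$. Then $c$ has no gap, a contradiction. \eproof

We now relate $E$ to the minimal time problem, under the hypotheses of Theorem 2. We put
\[
\Lambda=\log(\kappa/S_{ref}),\qquad\epsilon=N^{-1/3}.
\]
Until the end of the section, $N$ is large and all constants, including those in $O(\cdot)$, depend on $\kappa$ only.

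We say that $\nu$ is {\em balanced} when $|x[\nu]|=(1+O(\epsilon))N$. Since $C_0\le\kappa^4$, (\ref{comp}) shows that the exponents $\int\mu_i\,d\nu$ of a balanced measure lie between two positive constants. In particular $|\nu|$ is bounded below by a positive constant. Also, multiplying each exponent by $1+O(\epsilon)$ multiplies each $x_i[\nu]$, and $A[\nu]$, by $1+O(\epsilon)$.

\stat{Proposition 3}
\begin{itemize}
\item[(i)] Let a trajectory reach ${\cal T}$ at time $T$, and let $\nu$ be its occupation measure until $Z=\kappa$. Then $\nu$ is balanced and $T\ge(1-O(1/N))E(\nu)$.
\item[(ii)] Let $\nu$ be balanced and carried by at most two points of $[0,1/\epsilon]$. Then some strategy with two set-points reaches ${\cal T}$ in a time at most $(1+O(\epsilon))E(\nu)$.
\end{itemize}

\bproof (i) Initially $Z\ge N/2>\kappa$, and $|x[\nu]|=N-\kappa$. Since $|x|\le N$, (\ref{comp}) gives $A\le(1+O(1/N))A[\nu]$ at all later times. Moreover $-\dot Z=\mu(S)\cdot x\le AZ$ and $Z(T)\le S_{ref}$. Hence $T-|\nu|\ge(1-O(1/N))\Lambda/A[\nu]$.

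(ii) We replace an atom of mass $t$ at a point $r<\epsilon$ by an atom of mass $tr/\epsilon$ at $\epsilon$. Since $\mu_i(r)=a_ir(1+O(\epsilon))$ on $[0,\epsilon]$, this multiplies the exponents by $1+O(\epsilon)$. We then multiply the measure by a factor $1+O(\epsilon)$ so that $|x[\nu]|\ge N$. These changes keep the measure balanced and multiply $E$ by at most $1+O(\epsilon)$. So we may suppose that
\[
\nu=t_1\delta_{S_1}+t_2\delta_{S_2},\qquad\epsilon\le S_1\le S_2\le1/\epsilon,\qquad|x[\nu]|\ge N .
\]
Apply $Q_{S_1}$ until $S$ has been held at $S_1$ for a time $t_1$ or the tank is full, and then apply $Q_{S_2}$. Because $|x|\le N-S$, the tank is full before the two holding times $t_1$ and $t_2$ are completed.

Let $\omega$ be the occupation measure of the transitions towards $S_1$ and $S_2$. Since $S_{in}\ge N/2$ and $Q_{max}-\bar Q\ge V_{max}/\kappa$, (\ref{Fpos}) gives $\dot S\ge N/(4\kappa)$ during a rise. When $Q=0$,
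\begin{equation}\label{descent}
-\dot S\ge\mu(S)\cdot x\ge\frac{AS}{(1+\kappa S)^2},\qquad A\ge N/\kappa^3 .
\end{equation}
The rises therefore last $O(1/(\epsilon N))$, and a possible initial descent from $S_0$ to $S_1$ lasts $O(N^{-1}\log N)$. So $|\omega|=O(\epsilon^2)$.

Let $\nu'$ be the occupation measure until the tank is full. Then $\nu'\le\nu+\omega$, $|x[\nu']|\ge N-1/\epsilon$, and $\nu+\omega$ is balanced. By (\ref{comp}), $A[\nu']\ge(1-O(\epsilon))A[\nu]$. As $A$ is non-decreasing, (\ref{descent}) bounds the remaining time by
\[
\frac1{A[\nu']}\int_{S_{ref}}^{1/\epsilon}\frac{(1+\kappa r)^2}r\,dr=\frac{\Lambda+O(\epsilon^{-2})}{A[\nu']}\le(1+O(\epsilon))\frac\Lambda{A[\nu]}+O(\epsilon).
\]
We add $|\nu'|\le|\nu|+O(\epsilon^2)$, and use the lower bound on $|\nu|$ to conclude. \eproof

\noindent{\em Proof of Theorem 2.} Take a trajectory that reaches ${\cal T}$ at a time $T\le(1+\epsilon)T^\star$, and let $\nu$ be the measure of Proposition 3(i). Put $s=1/\epsilon$. Move the mass located at each $r>s$ to the point $s$, multiplying it by $I(r)/I(s)\le1$. Its contribution to the $i$-th exponent is then multiplied by
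\[
\frac s{K_i+s}\cdot\frac{K_i+r}r\in[1-\kappa\epsilon,1].
\]
We obtain a balanced measure $\tilde\nu$ on $[0,s]$ with $E(\tilde\nu)\le(1+O(\epsilon))T^\star$. Proposition 2, with $b=|x[\tilde\nu]|$, gives a balanced measure that is carried by at most two points and whose cost is no larger. It remains to apply Proposition 3(ii). \eproof

\section{Examples}
\label{section-examples}

\stat{Example 1} Condition (a) of Theorem 1 holds for any two species. It also holds for any number of species such that $m_i=g(a_i)$, with $g$ concave and non-increasing. Indeed $K=g(a)/a$ is then decreasing in $a$, so that $a_j$ is a convex combination of $a_i$ and $a_k$ for an ordered triple. A typical case is that of strains that divide a fixed budget between uptake and growth:
\[
a_i=\theta_i\,a^*,\qquad m_i=(1-\theta_i)\,m^*,\qquad0<\theta_i<1 .
\]
The idea that such a curvature protects intermediate types in a variable environment goes back to the fitness sets of Levins \cite{Levins}.

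For a power law $m_i=K_i^\beta$ with $0<\beta<1$, the trade-off is convex, and (a) fails as soon as there are three distinct species. The affinities $a_i=K_i^{\beta-1}$ are strictly decreasing in $K_i$, so that (b) applies at high load. The same is true of every strict trade-off, that is, whenever $m_i$ is a strictly decreasing function of $a_i$.

\stat{Example 2} We now take three species, of which the middle one has the lowest affinity. The first one grows at nearly its maximal rate at all the relevant concentrations, and only needs time. The third one keeps up with the second only at high concentrations. It then pays to wait at a very low set-point, and to consume the substrate afterwards at a high one.

\stat{Theorem 3} There are three Monod functions and a number $\kappa$ with the following property. For every large enough $N$, there are data with load $N$ and $S_0=0$ that satisfy the hypotheses of Theorem 2, and for which
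\[
T(\bar S)\ge1.05\,T^\star\qquad\mbox{for every }\bar S\in(0,S_{in}).
\]

\bproof Let $k$ be large and $L=+\infty$. We take
\[
m=(1,\,k,\,2k^2),\qquad K=(k^{-4},\,1,\,2),\qquad p=\Big(\frac3{4ek^2},\ \frac12e^{-k},\ \frac12e^{-2k^2}\Big),
\]
so that $a=(k^4,k,k^2)$. We put $\kappa=\max(k^4,1/|p|)$ and
\[
S_{in}=N,\quad S_0=0,\quad V_0=|p|V_{max},\quad X(0)=Np/|p|,\quad Q_{max}=2\bar Q,\quad S_{ref}=\kappa e^{-3k^2N}.
\]
The load is $N$, $x^0=Np$ and $\Lambda=3k^2N$. In this proof the constants in $O(\cdot)$ are absolute, and $N$ is large in terms of $k$. For a measure $\nu$, put $U_i=\int S/(K_i+S)\,d\nu$ and $y=x[\nu]/N$. Then
\[
y=\Big(\frac3{4k^2}e^{U_1-1},\ \frac12e^{k(U_2-1)},\ \frac12e^{2k^2(U_3-1)}\Big),\qquad
E(\nu)=|\nu|+\frac6{\frac32e^{U_1-1}+2y_2/k+2y_3} .
\]

{\em Two set-points.} Consider $\nu=(\log2)\,\delta_{k^{-3}}+t\,\delta_{N^{1/3}}$ with $t\le2$. One has $U_1=t+\log2+O(1/k)$, $U_2=t+O(k^{-3})$, $U_3=t+O(k^{-3})$ and $y_1=O(k^{-2})$. For a large absolute constant $C$, the sum $|y|$ is smaller than $1$ at $t=1-Ck^{-3}$ and larger than $1$ at $t=1+Ck^{-3}$. Choose $t$ in between with $|y|=1$. Then $y_3=\frac12+O(1/k)$, and $E(\nu)=1+\log2+\frac64+O(1/k)$. By Proposition 3(ii),
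\begin{equation}\label{upper}
T^\star\le\tfrac52+\log2+O(1/k).
\end{equation}

{\em One set-point.} Let $\nu$ be the measure that Proposition 3(i) associates with a feedback $Q_{\bar S}$. One has $U_1\le|\nu|$, $U_3\le U_2$ and $|y|\le1$. It follows that $U_2\le1+(\log2)/k$. It also follows that $y_3\le\frac12$, since $y_3>\frac12$ would imply $y_2>\frac12$.

If $y_3\le1/k$, then
\[
E(\nu)\ge\inf_{t\ge0}\left(t+\frac6{\frac32e^{t-1}+4/k}\right)\ge2+\log4-O(1/k).
\]
If $y_3>1/k$, then $U_3\ge1-O(1/k)$, and so
\[
\Delta:=U_2-U_3=\int\frac S{(1+S)(2+S)}\,d\nu=O(1/k).
\]
If $\bar S<1$, we would have $U_2\le3\Delta$, which is impossible for large $k$. So $\bar S\ge1$. By (\ref{Fpos}), $S$ reaches $1$ in a time $O(1/N)$, and it then stays at least $1$ until $Z=\kappa$. For $S\ge1$,
\[
1\le\frac S{1+S}+\frac{3S}{(1+S)(2+S)} .
\]
Hence $U_3\le|\nu|\le U_2+3\Delta+O(1/N)$, which gives $|\nu|=1+O(1/k)$. Therefore
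\[
E(\nu)\ge1+\frac6{\frac32+1}-O(1/k)=3.4-O(1/k).
\]

As $3.4>2+\log4$, Proposition 3(i) gives $T(\bar S)\ge2+\log4-O(1/k)$ in both cases. We compare with (\ref{upper}), and note that $(2+\log4)/(\frac52+\log2)>1.06$. It suffices to fix $k$ large enough. \eproof

\noindent{\em Remark.} These data satisfy all the hypotheses of Theorem 1 except (a) and (b). So that theorem is false without a condition on the triples, and three is the smallest number of species for which this happens.

\section{Conclusion}
\label{section-conclusion}

For a community of Monod species, whether one set-point is enough depends on how affinity and maximal growth rate are related. Under the hypotheses of Theorem 1, it is never optimal to use a second singular arc, and the problem reduces to a search over one number in any dimension. Without a trade-off, one set-point can fail. Two set-points are then asymptotically enough in the high load regime of Theorem 2, however many species are present.

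Three questions are not settled here. Theorem 1 does not cover $S_0>S_{ref}$. Theorem 2 bounds the loss in time, and does not bound the number of singular arcs of an exact optimal control at a given load. Finally, the proofs use an inhibition constant common to all species, and do not extend as they stand to arbitrary Haldane functions.

\end{document}
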